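Claude

*Autonomous unpublished manuscript*

UDC 519.85 + 517.98

MATHEMATICS

# ON THE BEST POSSIBLE ACCURACY OF MINIMIZATION METHODS BASED ON δ-ACTIVE SETS IN NON-SUPERREFLEXIVE SPACES AND IN $L_q$

**Abstract.** A maximum of affine functions with slopes of norm at most 1 is minimized on the unit ball of a Banach space. At step $k$ the method learns the functions that are $\delta_k$-active at its current point. For convex families of functions in a non-superreflexive space, the least guaranteed error is exactly $(1-\sum\sqrt{\delta_k})_+^2$. The validity of this formula for all tolerances characterizes such spaces. For arbitrary families in the same spaces, with $\delta_k\le 1/10$, the error lies between $2^{-3-8\sum\delta_k}$ and $\prod(1-\delta_k/2)$. Two-sided bounds are also obtained in $L_q$, $2\le q<\infty$, for a constant tolerance.

Throughout, $S$ is the closed unit ball of a real Banach space $E$, and

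$$f(u)=\max_{a\in A}a(u),\qquad \mu=\inf_{u\in S}f(u).$$

Here $A$ is a set of affine functions $a(u)=\langle a',u\rangle+a(0)$ with $\|a'\|\le1$, weak* compact in $E'\times R$. For $v\in S$ and $\delta\ge0$ put

$$A(v,\delta)=\{a\in A:\ a(v)\ge f(v)-\delta\},\qquad \gamma(v,\delta)=\inf_{u\in S}\max_{a\in A(v,\delta)}\langle a',u-v\rangle .$$

Levitin's criterion ($(^1)$, Theorem 4) says that a sequence $v^n\in S$ is minimizing exactly when $\lim_{\delta\to0}\lim_{n\to\infty}\gamma(v^n,\delta)=0$. He suggested basing a numerical method on it, but gave no rate. We ask how fast any such method can be.

Fix tolerances $\delta_1,\dots,\delta_N\ge0$. A *method* is any deterministic rule for choosing $v^1,\dots,v^{N+1}\in S$ in which $v^{k+1}$ depends only on the *answers* $A(v^j,\delta_j)$, $j\le k$. Obtaining one answer is a *step*, and all other computation is free. Let $e^*$ be the infimum over methods of $\sup_A\,(f(v^{N+1})-\mu)$. Let $e$ be the same quantity when only convex sets $A$ are admitted. For slopes of norm at most $G$ and a ball of radius $\rho$, errors and tolerances are to be measured in units of $G\rho$.

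Our problems are those of $(^1)$ with $J_0=0$, $P_0(u)=(u,1)$ and no functional constraint. The lower bounds therefore apply to the whole class considered there, while the upper bounds are asserted only for this subclass. Since $|\gamma(v,\delta)|\ge f(v)-\mu-\delta$, the lower bounds also limit how quickly the criterion itself can be met.

We write $x_+=\max(x,0)$. A point $v\in Q$ is *$\eta$-minimal* for $F$ on $Q$ if $F(v)\le\inf_QF+\eta$.

**1°.** Suppose first that $A$ is convex. Let $C_f(v,\delta)$ be the set of all continuous affine $b$ with $b\le f$ on $E$ and $b(v)\ge f(v)-\delta$. By the minimax theorem each such $b$ lies below some member of $A$. Hence $C_f(v,\delta)$ and $A(v,\delta)$ have the same upper envelope.

**Theorem 1.** *For every $E$, every $v^1\in S$ and every $\varepsilon>0$ there is a method which, for convex $A$, gives*

$$f(v^{N+1})-\mu\le\Big(\sqrt{|\gamma(v^1,0)|}-\sum_{k=1}^N\sqrt{\delta_k}\Big)_+^2+\varepsilon .$$

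In the next two lemmas $Q\subset S$ is convex, and $r_0,r$ are known convex functions, bounded on $Q$.

**Lemma 1.** *Let $v\in Q$, $\delta>0$ and $F=f+r$. The answer $A(v,\delta)$ determines whether $v$ is $\delta$-minimal for $F$ on $Q$. If it is, the answer also yields an $\eta$-minimal point for every $\eta>0$.*

*Proof.* Let $m$ be the upper envelope of $A(v,\delta)$, so that $m\le f$ and $m(v)=f(v)$. For $u\in Q$ put $\varphi(s)=f(v+s(u-v))$. Let $\sigma$ be the minimum of $(\varphi(s)-\varphi(0)+\delta)/s$ on $(0,1]$, and let $s_0$ be the least point where it is attained. The line $\lambda(s)=\varphi(0)-\delta+\sigma s$ lies below $\varphi$ on $[0,1]$ and touches it at $s_0$.

The left tangent to $\varphi$ at $s_0$ therefore has value at least $\varphi(0)-\delta$ at zero. By convexity, so does the left tangent at each $s\in(0,s_0]$. By the Hahn–Banach theorem these tangents extend to members of $C_f(v,\delta)$. Thus $m=f$ on the part $0\le s\le s_0$ of the segment. If $s_0<1$, then $\lambda$ supports $\varphi$ on the whole axis, and in the same way $m\ge\lambda$ on the line.

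It follows that replacing $f$ by $m$ does not change $s_0$. So the point $\bar u=v+s_0(u-v)$ is determined by the answer, and

$$F(\bar u)\le(1-s_0)(F(v)-\delta)+s_0(m+r)(u).\tag{1}$$

If $\inf_Q(m+r)<F(v)-\delta$, then (1) shows that $v$ is not $\delta$-minimal. Otherwise it is $\delta$-minimal, because $m\le f$, and (1) gives $F(\bar u)\le(m+r)(u)$. It remains to take $u$ to be $\eta$-minimal for $m+r$. ∎

**Lemma 2.** *Put $F_t=f+r_0+tr$. Let $v^1$ be $\eta$-minimal for $F_1$ on $Q$, where $\eta>0$, and let $V=\sup_Qr-r(v^1)$. Then $N$ steps, the first made at $v^1$, give a point $v^{N+1}\in Q$ with*

$$F_0(v^{N+1})-\inf_QF_0\le\Big(\sqrt V-\sum_k\sqrt{(\delta_k-2\eta)_+}\Big)_+^2+\eta .$$

*Proof.* We keep $v^k$ $\eta$-minimal for $F_{t_k}$, starting from $t_1=1$. If $t_k=0$ or $\delta_k\le2\eta$, nothing is changed. Otherwise let $t_{k+1}$ be the least $t\in[0,t_k]$ for which $v^k$ is $\delta_k$-minimal for $F_t$. It exists because $F_t(v^k)-\inf_QF_t$ is continuous in $t$. By Lemma 1, one answer determines both $t_{k+1}$ and an $\eta$-minimal point $v^{k+1}$ for $F_{t_{k+1}}$.

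If $t_{N+1}=0$, we are done. Suppose $t_{N+1}>0$. At every step with $\delta_k>2\eta$, continuity gives $F_{t_{k+1}}(v^k)=\inf_QF_{t_{k+1}}+\delta_k$. Hence

$$F_{t_{k+1}}(v^k)-F_{t_{k+1}}(v^{k+1})\ge\delta_k-\eta,\qquad F_{t_k}(v^k)-F_{t_k}(v^{k+1})\le\eta .$$

Subtracting, we obtain

$$(t_k-t_{k+1})\,(r(v^{k+1})-r(v^k))\ge(\delta_k-2\eta)_+ ,$$

with both factors nonnegative. This also holds at the steps where nothing is changed. The Cauchy–Schwarz inequality now gives

$$\sum_k\sqrt{(\delta_k-2\eta)_+}+\sqrt{t_{N+1}\big(\sup_Qr-r(v^{N+1})\big)}\le\sqrt V .$$

Finally, $F_0(v^{N+1})-F_0(u)\le\eta+t_{N+1}(r(u)-r(v^{N+1}))$ for every $u\in Q$. ∎

*Proof of Theorem 1.* By the minimax theorem the first answer contains an $a\in A(v^1,0)$ with $\sup_S\langle a',v^1-u\rangle=|\gamma(v^1,0)|$. The point $v^1$ minimizes $f-a$. Apply Lemma 2 with $Q=S$, $r_0=0$, $r=-a$ and small $\eta$. ∎

**Remark 1.** For $N=0$ this is the error estimate in Remark 1 of $(^1)$. The $\varepsilon$-descent method of Bertsekas and Mitter $(^2)$ guarantees a decrease of $\delta$ per step, which gives a bound of order $\delta^{-1}$ steps. Theorem 1, with $v^1=0$, reaches any prescribed accuracy in $\lceil\delta^{-1/2}\rceil$ steps. A square-root count of this kind is known from the approximation of parametric solution paths $(^3)$.

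**2°.** We now show that Theorem 1 cannot be improved, even in its constants, in $C[0,T]$, $L_1[0,T]$, $L_\infty[0,T]$ or any other non-superreflexive space. Recall that $E$ is superreflexive if and only if it has an equivalent uniformly convex norm.

**Theorem 2.** *The equality*

$$e=\Big(1-\sum_{k=1}^N\sqrt{\delta_k}\Big)_+^2$$

*holds for all $N$ and all $\delta_1,\dots,\delta_N\ge0$ if and only if $E$ is not superreflexive.*

The first lemma supplies functionals that nearly vanish at the points chosen by the method. Its second case is needed in 4°.

**Lemma 3.** *Put $\omega=1$ if $E$ is not superreflexive, and $\omega=(N+1)^{-1/q}$ if $E=L_q[0,1]$, $2\le q<\infty$. Let $\eta>0$. To successively presented points $v^1,\dots,v^{N+1}\in S$ one can respond with finite sets $T_1\supset\dots\supset T_{N+1}$ in the unit ball of $E'$, and elements $l_k\in T_k$, so that:*

*a) $|l(v^k)|\le\eta$ for all $l\in T_k$;*

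*b) at the end there is a point $u^*\in S$ with $|l_k(u^*)-\omega|\le\eta$ for all $k$, and $l(u^*)\ge-\eta$ for all $l\in T_1$.*

*Proof.* We use the theorem on $J$-convexity ($(^4)$; see $(^5)$, Chapter 11). It states that if $E$ is not superreflexive, then for every $M$ and $\eta>0$ there are $x_1,\dots,x_M\in S$ with

$$\|x_1+\dots+x_j-x_{j+1}-\dots-x_M\|\ge M-\eta,\qquad j=1,\dots,M .$$

Let $\phi_j$ be a norming functional for the $j$-th sum. Then $\phi_j(x_i)\ge1-\eta$ for $i\le j$, and $\phi_j(x_i)\le-1+\eta$ for $i>j$. So, for $s<t$, the value of $(\phi_t-\phi_s)/2$ at $x_i$ is within $\eta$ of 1 when $s<i\le t$, and within $\eta$ of 0 otherwise.

Start with $I_0=\{1,\dots,M\}$. Given $v^k$, choose $I_k\subset I_{k-1}$ with $|I_k|\ge|I_{k-1}|/\lceil1/\eta\rceil$ on which the numbers $\phi_j(v^k)$ differ by at most $2\eta$. For large $M$ we have $|I_{N+1}|\ge2$. Put

$$T_k=\{(\phi_t-\phi_s)/2:\ s<t,\ \ s,t\in I_k\},$$

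and let $l_k$ correspond to $s=\min I_k$, $t=\max I_k$. Then a) holds, and b) holds with $u^*=x_i$, $i=\max I_{N+1}$.

In $L_q$ take many disjointly supported unit vectors $x_i$ and their norming functionals $\phi_i$. On $S$ we have $\sum_i|\phi_i(v)|^q\le1$. Given $v^k$, discard the functionals already chosen and the at most $\eta^{-q}$ functionals that violate a). Let $T_k$ be the remainder, and choose any $l_k=\phi_{i_k}$ in it. Take $u^*=\omega\sum_kx_{i_k}$. ∎

The usual lower-bound construction $(^6)$ adds at each step an affine function that lies a little below $f$ at the earlier points. For convex $A$ this does not conceal the new function, since its convex combinations with an active one would already have appeared in the earlier answers. We therefore mix into $f$, in advance, all the functions that might be added later.

**Lemma 4.** *Let $p,\Phi$ be continuous convex functions and $0\le w\le1$. Put $U=\max(p,\Phi)$ and $g=(1-w)p+wU$. Suppose that $d=p(v)-\Phi(v)>0$ and $wd\ge\delta$. Then $C_f(v,\delta)=C_g(v,\delta)$ for every convex $f$ with $g\le f\le U$.*

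*Proof.* The functions $p,g,f,U$ agree at $v$. It is therefore enough to show that each $b\in C_U(v,\delta)$ satisfies $b\le g$. We have $\max(p-b,\Phi-b)\ge0$ on $E$. Separation in the plane gives $t\in[0,1]$ with $b\le(1-t)p+t\Phi$. Evaluating at $v$ gives $td\le\delta$, so $t\le w$. Hence $b\le p+t(U-p)\le g$. ∎

*Proof of Theorem 2.* If $E$ is superreflexive, the equality fails for zero tolerances and large $N$, by estimate (5) below. In every space Theorem 1, with $v^1=0$, gives the inequality "$\le$". It remains to prove that, in both cases of Lemma 3,

$$e\ge\Big(\sqrt\omega-\sum_k\sqrt{\delta_k}\Big)_+^2 .\tag{2}$$

We may assume $\sum\sqrt{\delta_k}<\sqrt\omega$. Define

$$D_k=\Big(\sqrt\omega-\sum_{j<k}\sqrt{\delta_j}\Big)^2,\qquad w_k=\sqrt{\delta_k/D_k},\qquad \Delta_k=\sqrt{\delta_kD_k},$$

$$c_k=-\sum_{j<k}\Delta_j,\qquad h_k=c_k-3(k-1)\eta .$$

Then $w_k<1$, and

$$w_k\Delta_k=\delta_k,\qquad (1-w_k)(D_k-\Delta_k)=D_{k+1}.\tag{3}$$

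Fix a method and put $g_0=-\infty$. When the method presents $v^k$, take $T_k,l_k$ from Lemma 3 and put $p_k=\max(g_{k-1},\,h_k-l_k)$. For $k\le N$ put also

$$\Phi_k=\max_{l\in T_k}(h_{k+1}-l),\qquad U_k=\max(p_k,\Phi_k),\qquad g_k=(1-w_k)p_k+w_kU_k,$$

and give the answer $C_{g_k}(v^k,\delta_k)$. At the end set $f=p_{N+1}$.

This $f$ is a maximum of finitely many affine functions with slopes of norm at most 1. Let $A$ consist of all its affine minorants with $a(0)\ge-K$. For large $K$ this convex weak* compact set represents $f$, and $A(v,\delta_k)=C_f(v,\delta_k)$ for all $v\in S$.

We check that the answers were correct. Since $T_{k+1}\subset T_k$, both $h_{k+1}-l_{k+1}$ and $\Phi_{k+1}$ lie below $\Phi_k$. Thus the functions $g_k$ increase, the functions $U_k$ decrease, and $g_k\le f\le U_k$ for all $k\le N$. By a),

$$p_k(v^k)-\Phi_k(v^k)\ge h_k-h_{k+1}-2\eta=\Delta_k+\eta .$$

Lemma 4 and (3) give $C_f(v^k,\delta_k)=C_{g_k}(v^k,\delta_k)$.

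Next we show by induction that

$$p_k(u^*)\le c_k-D_k+\eta .$$

By b) and $D_k\le\omega$, the term $h_k-l_k(u^*)$ obeys this bound for every $k$, which settles $k=1$. Suppose the bound holds for $k$, that is, $p_k(u^*)\le c_{k+1}+\eta-(D_k-\Delta_k)$. By b) we also have $\Phi_k(u^*)\le c_{k+1}+\eta$, so $U_k(u^*)\le c_{k+1}+\eta$. Now (3) gives $g_k(u^*)\le c_{k+1}+\eta-D_{k+1}$, which completes the induction.

Finally, $f(v^{N+1})\ge h_{N+1}-\eta$ by a). Hence

$$f(v^{N+1})-\mu\ge D_{N+1}-(3N+2)\eta .$$

Letting $\eta\to0$ proves (2). ∎

**Remark 2.** Exact line searches do not help. Allow a method to name, at each step, a fixed finite number of points of $S$ and to receive the answers on their whole convex hull. With a larger $M$, condition a) can be met at all these points, and hence on the hull. The proof is then unchanged. A line search in $S$ is such a step with $\delta_k=0$, and it contributes nothing to the formula of Theorem 2.

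**Remark 3.** The idea of concealing future affine functions behind an auxiliary function appears, for a local oracle and in a different form, as the "wall" of $(^7)$.

**3°.** The criterion of $(^1)$ does not require $A$ to be convex, and passing to the closed convex hull of $A$ does not change $f$. It does change the attainable rate.

**Theorem 3.** *Let $E$ be non-superreflexive and $\delta_k\le1/10$ for all $k$. Then*

$$2^{-3-8\sum_k\delta_k}\le e^*\le\prod_k(1-\delta_k/2).$$

*The upper bound holds in every $E$. The lower bound holds already for sets $A$ with at most $N+2$ elements.*

*Proof.* Put $\tau_k=\delta_k/2$ and $\pi_k=\prod_{j<k}(1-\tau_j)$. Start at $v^1=0$. Let $z^k$ be $\eta$-minimal on $S$ for the upper envelope of $A(v^k,\delta_k)$, and put

$$v^{k+1}=(1-\tau_k)v^k+\tau_kz^k .$$

Then $\|v^k\|\le1-\pi_k$. We claim that $f(v^k)-\mu\le\pi_k+\eta$, which is clear for $k=1$. If this holds for $k$, then for $a\in A(v^k,\delta_k)$

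$$a(v^{k+1})-\mu\le(1-\tau_k)(\pi_k+\eta)+\tau_k\eta=\pi_{k+1}+\eta .$$

For the other $a\in A$, since $\|z^k-v^k\|\le2-\pi_k$,

$$a(v^{k+1})-\mu\le\pi_k+\eta-\delta_k+\tau_k(2-\pi_k)=\pi_{k+1}+\eta .$$

This proves the upper bound.

For the lower bound we show that, in both cases of Lemma 3,

$$e^*\ge\omega\,2^{-3-8\sum_k\delta_k/\omega}\qquad\text{if all }\delta_k\le\omega/10 .\tag{4}$$

Let $\eta<\omega/40$ and $d_k=(\delta_k+\eta)/\omega$. Divide $1,\dots,N+1$ into consecutive groups, closing a group as soon as the sum of its $d_k$ exceeds $1/8$. The last group ends at $N+1$. The number $n$ of groups is at most $1+8\sum d_k$. Let $k^-$ be the last index of the group preceding that of $k$, with $k^-=0$ in the first group. Put $y_0=0$, $y_k=\omega-l_k$, and

$$\alpha_k=\frac38-\sum_{k^-<i<k}d_i\ \ge\ \frac14,\qquad a_k=\alpha_ky_k-\frac12y_{k^-},\qquad A=\{0,a_1,\dots,a_{N+1}\}.$$

All slopes have norm less than 1. By a), $|y_j(v^k)-\omega|\le\eta$ for $j\ge k$.

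Let $j>k$. If $j$ lies in a later group than $k$, then $j^-\ge k$, and

$$a_j(v^k)\le-\omega/8+\eta<-\delta_k .$$

If $j$ lies in the same group, then

$$a_k(v^k)-a_j(v^k)\ge\omega d_k-\tfrac34\eta>\delta_k .$$

In either case $a_j\notin A(v^k,\delta_k)$. So the $k$-th answer is determined by $0,a_1,\dots,a_k$, and it can be given before the later functionals are chosen.

By b), $\mu\le\eta$. At every point, $f\ge0$ and $(y_k)_+\le4f+2(y_{k^-})_+$. Applying this once for each group at the point $v^{N+1}$, we get

$$\omega-\eta\le y_{N+1}(v^{N+1})\le2^{n+2}f(v^{N+1}).$$

Letting $\eta\to0$ proves (4). ∎

**Remark 4.** Consider a non-superreflexive space and an infinite sequence of tolerances not exceeding $1/10$. For arbitrary $A$ the best guaranteed error tends to zero if and only if $\sum\delta_k=\infty$. For convex $A$ the condition is $\sum\sqrt{\delta_k}\ge1$.

For a constant tolerance $0<\delta\le1/10$, the number of steps needed for $e^*\le\varepsilon\le1/16$ has order $\delta^{-1}\ln(1/\varepsilon)$. The number needed for $e\le\varepsilon$ is exactly $\lceil(1-\sqrt\varepsilon)/\sqrt\delta\,\rceil$.

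The method of Theorem 3 is a conditional gradient method with step $\delta_k/2$. For an earlier nonsmooth version of that method see $(^8)$.

**4°.** Now let $E$ be superreflexive. By Pisier's theorem $(^9)$, it has an equivalent norm whose modulus of convexity is of some power type $q\in[2,\infty)$. The space $L_q$ has this property with exponent $q$. We use two known consequences.

First, a multiple $\psi$ of the $q$-th power of that norm satisfies $0\le\psi\le1$ on $S$ and, for some $b>0$,

$$\psi(u)+\psi(z)-2\psi\Big(\frac{u+z}2\Big)\ge b\|u-z\|^q .$$

Second, let $F$ be convex with Lipschitz constant $G$, and let a closed convex set $Q$ lie within distance $\rho$ of a given point of $Q$. From $n$ subgradients at points of $Q$, mirror descent $(^{6,10})$ finds $y\in Q$ with

$$F(y)-\inf_QF\le C_0G\rho\,n^{-1/q}.\tag{5}$$

Every answer contains a subgradient of $f$, so (5) is available to our methods. The positive constants $C_0,C,c$ depend only on $E$ and $q$.

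**Theorem 4.** *Let $E$ have an equivalent norm with modulus of convexity of power type $q\in[2,\infty)$. Let $N\ge3$ and $\delta_1=\dots=\delta_N=\delta\in(0,1]$. Then*

$$e=0\quad\text{for }N\ge C\delta^{-q/(2q+1)},\qquad\qquad e^*\le CN^{-1/q}\exp(-c\,\delta N^{1+1/q}).$$

*If $E=L_q[0,1]$ and $\omega=(N+1)^{-1/q}$, then*

$$e\ge(\sqrt\omega-N\sqrt\delta)_+^2,\qquad\qquad e^*\ge\omega\,2^{-3-8N\delta/\omega}\quad\text{for }\delta\le\omega/10 .$$

*Proof.* The lower bounds are (2) and (4).

*The upper bound for $e$.* Put $\nu=q/(2q+1)$. Consider the task of minimizing $F=f+r_0$ on $Q\subset S$ to an arbitrary prescribed accuracy. Here $r_0$ is a known continuous convex function, $F$ and $Q$ are as in (5), and $G\rho\le\kappa\delta$. Let $n(\kappa)$ be the least number of steps that always suffices. Lemma 1 gives $n(\kappa)\le1$ for $\kappa\le1$.

Let $\kappa>1$ and $\theta=\frac14\kappa^{-1/(2q+1)}$. By (5), $\lceil(4C_0)^q\kappa^\nu\rceil$ steps give a $\theta G\rho$-minimal point $y$. Put

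$$r(u)=2\theta G\|u-y\|,\qquad Q'=\{u\in Q:\ \|u-y\|\le\rho/2\}.$$

On $Q\setminus Q'$ we have $F+r>F(y)$, so $F+r$ has the same infimum on $Q'$ as on $Q$. Its Lipschitz constant is at most $3G/2$. Hence $n(3\kappa/4)$ steps give a point that is $\eta$-minimal for $F+r$ on $Q$.

On $Q$ we have $0\le r\le4\theta G\rho\le\kappa^{2\nu}\delta$. For small $\eta$, Lemma 2 therefore gives an $\eta$-minimal point for $F$ in $\lfloor\kappa^\nu\rfloor+1$ further steps. Thus $n(\kappa)\le n(3\kappa/4)+C\kappa^\nu$. Summing the geometric series gives $n(1/\delta)=O(\delta^{-\nu})$.

*The upper bound for $e^*$.* The upper envelope $p$ of $A(v,\delta)$ coincides with $f$ on the ball $\|u-v\|\le\delta/2$. Indeed, on this ball $p\ge f(v)-\delta/2$, while the remaining members of $A$ lie below that number. Put

$$n=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad\theta=\Big(\frac2{bn}\Big)^{1/q},\qquad\tau=\min\Big(1,\frac\delta{2\theta}\Big),\qquad\beta=\frac{4\theta}{n\delta}.$$

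Use $n+1$ steps to obtain a point $x\in S$ with error at most $\varepsilon_0=C_0n^{-1/q}$, together with the value $f(x)$. We shall update $x$ and a convex function $m$ with $m\le f$ on $S$, starting from $m\equiv f(x)-\varepsilon_0$. Define

$$\Psi(u)=\psi(u)-\beta\ln\big(f(x)-m(u)\big),$$

with $\Psi(u)=+\infty$ when $m(u)\ge f(x)$. If $\Psi\equiv+\infty$ on $S$, then $x$ is a minimum point and we stop. Otherwise $\Psi$, being convex and lower semicontinuous, attains its minimum on $S$ at some $z$.

Obtain the answer at $v=(1-\tau)x+\tau z$, and let $p$ be its upper envelope. Put $\bar m=\max(m,p)$. Let $\bar x$ be the better of $x$ and a minimum point of $f$ on $\{u\in S:\|u-v\|\le\delta/2\}$. The corresponding function $\bar\Psi$ satisfies $\bar\Psi\ge\Psi$.

Let $u\in S$. If $\|u-z\|\ge\theta$, the inequality for $\psi$ gives $\Psi(u)\ge\Psi(z)+b\theta^q=\Psi(z)+2/n$. If $\|u-z\|<\theta$, the point $(1-\tau)x+\tau u$ lies within $\delta/2$ of $v$. Then $f(\bar x)\le(1-\tau)f(x)+\tau p(u)$, and so

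$$f(\bar x)-\bar m(u)\le(1-\tau)\big(f(x)-m(u)\big).$$

Since $1-\tau\le\exp(-\delta/(2\theta))$, this gives $\bar\Psi(u)\ge\Psi(u)+2/n$.

Each step thus raises $\min_S\Psi$ by at least $2/n$. After $n$ steps $\min_S\Psi\ge2-\beta\ln\varepsilon_0$. At a minimum point of $f$ on $S$ we have $\Psi\le1-\beta\ln(f(x)-\mu)$. Therefore $f(x)-\mu\le\varepsilon_0\exp(-1/\beta)$, and $1/\beta\ge c\,\delta N^{1+1/q}$. ∎

**Remark 5.** In $L_q[0,1]$, for small $\delta$ and $\exp(-c\delta^{-q})\le\varepsilon\le\delta$, Theorem 4 shows that the number of steps needed for accuracy $\varepsilon$ has the exact order

$$\delta^{-q/(2q+1)}\quad\text{for convex }A,\qquad\qquad\big(\delta^{-1}\ln(1/\varepsilon)\big)^{q/(q+1)}\quad\text{for arbitrary }A .$$

The first half of the proof uses a form of recursive regularization $(^{11})$. The logarithmic term in $\Psi$ is borrowed from the method of centres $(^{12})$. We have not determined the exact order in a general superreflexive space.

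The closest earlier complexity results known to us concern an oracle that minimizes $f$ on a ball of radius $r$. In the Euclidean case, $(^{13})$ gives a lower bound of order $r^{-2/3}$ and an upper bound of order $r^{-2/3}\ln(1/\varepsilon)$, up to a further logarithm. Non-Euclidean versions appear in $(^{14,15})$. In particular, $(^{14})$ obtains $r^{-q/(q+1)}$ in $l_q$ and $r^{-1}$ in $l_\infty$, up to logarithms. Lower bounds for such oracles do not apply to $\delta$-active sets, which can reveal $f$ far outside the ball.

In the other direction, $A(v,2r)$ determines $f$ on the ball of radius $r$, and our last method needs nothing more: one may take for $p$ the envelope of the affine functions supporting $f$ inside that ball. So, for deterministic methods and an oracle that reveals $f$ on balls centred in $S$, Remark 5 with $\delta=2r$ also settles the logarithmic factor in the stated range. The order is $(r^{-1}\ln(1/\varepsilon))^{q/(q+1)}$.

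## CITED LITERATURE

[1] E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968).

[2] D. P. Bertsekas, S. K. Mitter, *SIAM J. Control*, **11**, 637 (1973).

[3] J. Giesen, J. K. Müller, S. Laue, S. Swiercy, Approximating concavely parameterized optimization problems, *NIPS* (2012).

[4] J. J. Schäffer, K. Sundaresan, *Math. Ann.*, **184**, 163 (1970); R. C. James, J. J. Schäffer, *Israel J. Math.*, **11**, 398 (1972).

[5] G. Pisier, *Martingales in Banach Spaces*, Cambridge (2016).

[6] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[7] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, *NeurIPS* (2019).

[8] D. J. White, *J. Optim. Theory Appl.*, **78**, 283 (1993).

[9] G. Pisier, *Israel J. Math.*, **20**, 326 (1975).

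[10] N. Srebro, K. Sridharan, A. Tewari, On the universality of online mirror descent, *NIPS* (2011).

[11] Z. Allen-Zhu, How to make the gradients small stochastically, *NeurIPS* (2018).

[12] P. Huard, in *Nonlinear Programming* (J. Abadie, ed.), North-Holland (1967).

[13] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078 (2020).

[14] J. P. Contreras, C. Guzmán, D. Martínez-Rubio, Non-Euclidean high-order smooth convex optimization, arXiv:2411.08987 (2024).

[15] D. Adil, B. Bullins, A. Jambulapati, A. Sidford, Convex optimization with $p$-norm oracles, preprint (2024).
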